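# One Test Matrix, Many Locations: Exact Limits of Non-Adaptive Group Testing With Spatial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract—** In imaging-based spatial transcriptomics, one test matrix is applied at every site of a tissue, and nearby sites express similar genes. We determine the exact leading-order number of noiseless non-adaptive tests for this problem when each gene is active on a Poisson union of patches. There are $n$ genes, about $k=n^{\theta+o(1)}$ of them are active per site ($0\le\theta<1$), and the number of sites $L\to\infty$ is at most polynomial in $n$, with $\log L=o(k)$.

For independent genes and Markovian patches (boxes with geometric sides), we give a closed formula. For recovery away from the tissue edge, we give a linear program that covers every stationary law of finite patches, provided that single-site patches occur or $kL=n^{o(1)}$. The converses hold for all matrices, and the decoder uses $O(n\log n)$ operations per site.

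When $kL=n^{o(1)}$, we also allow Markovian bursts across genes. These divide the number of tests by the mean burst length. Large Markovian patches divide it only by a factor logarithmic in their volume, so the entropy bound is off by an unbounded factor.

## I. Introduction

Consider a group testing problem in which the same tests are run at many sites at once, and the infected set changes little from one site to the next. We ask how many non-adaptive tests are needed to recover all of these sets.

For one site with $k=n^\theta$ uniformly placed infections, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2] proved that the optimal number of tests is
$$T\sim\max\{1-\theta,\ \theta/\ln 2\}\,k\log n. \tag{1}$$
Ravi and Shomorony [1] let the infections follow a Markov chain with mean burst length $1/\beta$. For $k=\Theta(\log n)$, they placed the optimum between the entropy bound $\beta k\log n$ and $1/\ln 2$ times that bound. Their motivation was spatial transcriptomics [4], where items are genes, tests are imaging rounds, and bursts represent co-regulation.

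Their model describes one site of the tissue. In the experiment, each round returns a whole image, and a gene is often active on an extended patch. Suppose that patches in $d$ dimensions have geometric sides of mean $1/\rho$. The entropy per site is then about $\beta\rho^dk\log n$, and each round gives one bit per site. This suggests that correlation across sites is as valuable as correlation across genes.

We show that it is worth much less. When $kL=n^{o(1)}$, $L\to\infty$ and $\log L=o(k)$, the optimal number of tests is
$$T\sim\beta\,\Psi(\rho^d)\,k\log n,\qquad \Psi(\sigma):=\min_{\nu>0}\frac{\sigma}{e^{-\nu(1-\sigma)}\,h(e^{-\nu\sigma})}, \tag{2}$$
where $h$ is the binary entropy. Here $\Psi(1)=1$, and $\Psi(\sigma)=e/(\log(1/\sigma)+O(1))$ as $\sigma\to0$. For planar patches of mean side $10$, entropy suggests a hundredfold saving, while the true saving is about threefold.

To see why, note that a patch identifies its gene only through the rounds in which it appears. When a patch appears in a round, its visible edges distinguish it from the other patches in that image. Those edges carry only $O(d\log(1/\rho))$ bits, however many sites the patch covers.

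Our contributions, all under the scaling (5) below, are as follows.

- For independent genes and Markovian patches, we find the minimal testing rate in closed form, in every dimension and for every $\theta<1$.
- For independent genes and general patch laws, we characterize the rate away from the tissue edge, assuming that single-site patches occur or $kL=n^{o(1)}$.
- When $kL=n^{o(1)}$, we show that gene bursts multiply these rates by exactly $\beta$.
- We attain all of these rates with a decoder that uses a bounded window around each site.

**Related Work:** Correlation between items at one site has been studied through Markov priors [1], [6], graphs [5], [7] and communities [8]; see also the survey [3]. Codebooks for spatial genomics with semi-quantitative outcomes appear in [9]. Dynamic group testing [10] follows an evolving population, but redesigns its tests over time. Tropical group testing [11] also has non-binary outcomes, which correspond to nested patches. Recovery of several vectors through one matrix is classical in compressed sensing [12]. We know of no earlier sharp threshold for one Boolean test matrix shared by spatially correlated sites.

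Several of our tools are borrowed. The union bound over overlaps follows the multiple-access view of group testing, as in [13]. Choosing which users to treat as noise by submodular minimization is an idea of [14]. Hashing into buckets with an inner code is standard; see [15]. The clean-up step and the hidden-item converse adapt arguments of [2], [16]. Poisson representations of Markov chains are studied in [17].

## II. Problem Setting

Genes are labeled $1,\dots,n$, and sites are points of $\mathbb Z^d$. A *patch* is a finite nonempty set of sites. A *patch law* is a translation-invariant weight $\pi(F)\ge0$ on patches with $\sum_{F\ni0}\pi(F)=1$.

Gene $i$ receives $N_{i,F}\sim\mathrm{Poisson}(k\pi(F)/n)$ copies of each patch $F$, independently. We set $U_{i,s}=1$, and call $i$ *active* at $s$, if one of these copies contains $s$. We also allow patch laws $\pi_n$ that converge pointwise to a patch law $\pi$. Scheffé's lemma then gives $\sum_{F\ni0}|\pi_n(F)-\pi(F)|\to0$.

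The *Markovian law* with parameter $\rho\in(0,1]$ is supported on boxes. A box with sides $\ell_1,\dots,\ell_d$ has weight
$$\pi(F)=\prod_{j=1}^d\rho^2(1-\rho)^{\ell_j-1}. \tag{3}$$

For $d=1$, this setting includes the two-state Markov chain exactly. Let the chain have transition probabilities $p_{0,1}=\alpha\to0$ and $p_{1,0}=\rho<1$, and put $q=\alpha/(\alpha+\rho)$. The $g$-step probability of going from $0$ to $0$ is $p(g)=1-q+q(1-\alpha-\rho)^g$, which is log-convex. Hence
$$\omega_\ell:=\ln\frac{p(\ell-1)p(\ell+1)}{p(\ell)^2}\ge0,\qquad \sum_{\ell\ge1}\omega_\ell\min(\ell,g)=-\ln p(g). \tag{4}$$
Give each interval of length $\ell$ a $\mathrm{Poisson}(\omega_\ell)$ number of copies. Their union avoids $s_1<\dots<s_j$ with probability $(1-q)\prod_ip(s_{i+1}-s_i)$, so it has the law of the chain. With $k/n=-\ln(1-q)$, the weights $n\omega_\ell/k$ converge to (3).

A matrix $\mathsf X\in\{0,1\}^{T\times n}$ produces the images
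$$Y_{t,s}=\bigvee_{i=1}^n X_{t,i}U_{i,s}.$$
The tissue $\Omega$ is a cube of $L$ sites. We assume throughout that
$$\frac{\log k}{\log n}\to\theta\in[0,1),\qquad \frac{\log L}{\log n}\to\lambda\in[0,\infty),\qquad L\to\infty,\qquad \frac{k}{\log L}\to\infty. \tag{5}$$

**Definition 1.** A rate $\tau$ is *achievable* if there are matrices with $T/(k\log n)\to\tau$, and decoders that recover every $U_{i,s}$ with $s\in\Omega$, with overall error probability tending to zero. The infimum of achievable rates is denoted by $\tau^*$ when images are observed only on $\Omega$. It is denoted by $\tau^\circ$, the *interior rate*, when they are observed on all of $\mathbb Z^d$.

**Gene bursts.** In Theorem 3 only, genes are dependent. Let $\omega_\ell$ be the weights (4) with $\beta\in(0,1)$ in place of $\rho$. Each pair consisting of an integer interval $I$ and a patch $F$ receives $\mathrm{Poisson}(\omega_{|I|}\pi(F))$ *seeds*. A seed activates the genes of $I$ on $F$. At each site, the genes then follow exactly the chain of [1].

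**Notation:** Logarithms and entropies are in base 2. We write $\pi(J)=\sum_{F\in J}\pi(F)$, and $|\mu|$ for the mass of a measure. "Whp" means with probability $1-o(1)$.

## III. Main Results

Define
$$\varphi_\sigma(\nu)=e^{-\nu(1-\sigma)}h(e^{-\nu\sigma}),\qquad c(\nu)=-\nu\log(1-e^{-\nu}).$$

**Theorem 1 (Markovian tissue).** *Under (5), for independent genes and the law (3),*
$$\tau^*=\min_{\nu>0}\ \max\left\{\frac{(1-\theta)\rho^d}{\varphi_{\rho^d}(\nu)},\ \frac{\theta+\lambda}{c(\nu)}\right\}.$$

The first term is the cost of finding the active genes. The second is the cost of making no error at any site. For $\rho=1$ and $\lambda=0$, the formula reduces to (1). If $\theta+\lambda>0$ and $\rho$ is small enough, it gives $T\sim k\log(kL)/\ln 2$, which no longer depends on the number of genes.

For general patch laws, let $\Xi$ be the union of $N_F\sim\mathrm{Poisson}(\nu\pi(F))$ copies of each patch $F$. This is the image of a test with $\nu n/k$ genes, and we call $\nu$ the *load* of that test. For a finite collection $J$ of patches, define
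$$f_\nu(J)=H\big(\Xi\,\big|\,(N_F)_{F\notin J}\big).$$

**Theorem 2 (General patch laws).** *Assume (5), independent genes, and either $\pi(\{0\})>0$ or $\theta=\lambda=0$. Then $\tau^\circ$ is the infimum of $|\mu|$ over finite measures $\mu$ on $(0,\infty)$ such that*
$$\int f_\nu(J)\,d\mu(\nu)\ge(1-\theta)\pi(J)\ \text{ for all finite }J,\qquad \int c(\nu)\,d\mu(\nu)\ge\theta+\lambda. \tag{6}$$

The first term in Theorem 1 comes from a corner of the tissue. The logarithmic law persists in the interior, with asymptotically half as many tests.

**Corollary 1.** *Under (5) with $\theta=\lambda=0$, for independent genes and the law (3), as $\rho\to0$,*
$$\tau^*=\frac{e}{d\log(1/\rho)+O(1)},\qquad \tau^\circ=\frac{e}{2d\log(1/\rho)+O_d(1)}.$$

**Theorem 3 (Both correlations).** *Under (5) with $\theta=\lambda=0$, gene bursts multiply the rates of Theorems 1 and 2 by $\beta$.*

This proves (2). Taking $\rho=1$ and letting $L$ grow slowly also shows that the lower bound $\beta$ of [1] is tight.

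In all three theorems, every rate above the minimum is achieved with $O(n\log n)$ operations per site, using images in a bounded window. The window size and the implied constant depend on the gap to the minimum.

## IV. Proof of Achievability

A *window* $W$ is a fixed cube, and a *pattern* is a subset of $W$. For nonempty patterns, let $\pi_W(F)=\sum_{F'\cap W=F}\pi(F')$, and let $\mathcal F$ be the support of $\pi_W$. Define $f^W_\nu(J)$ as above, using these weights.

We extend $f^W_\nu$ to $z\in[0,1]^{\mathcal F}$. Reveal each copy of $F$ independently with probability $1-z_F$, and let $f_\nu^W(z)$ be the entropy of $\Xi$ given the revealed copies. The next lemma is proved in Appendix A.

**Lemma 1.** *(i) $f^W_\nu(z)$ is concave in each coordinate of $z$.*

*(ii) Let $D_F$ be the relative entropy of the law of $\Xi\cup F$ from that of $\Xi$. Then*
$$f_\nu(J)\ge\nu\sum_{F\in J}\pi(F)D_F\ge c(\nu)\pi(J).$$

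*(iii) $\varphi_\sigma(\nu)/\sigma$ is nonincreasing in $\sigma\in(0,1]$ and is at least $c(\nu)$.*

Fix $\epsilon\in(0,1/4)$ and put
$$\kappa=\max\{1-\theta,\theta+\lambda\},\qquad a=\frac{\kappa}{1-2\epsilon},\qquad \delta=4^{-1-(\lambda+2)/\epsilon},\qquad \eta=\frac{\epsilon\delta}{15}.$$
Let $\mu$ put mass $\mu_b$ on each of finitely many loads $\nu_b$, with $\int c\,d\mu>\theta+\lambda$. Let $J^*\subseteq\mathcal F$ minimize
$$\int f^W_\nu(J)\,d\mu-(1+\epsilon)a\,\pi_W(J). \tag{7}$$
The decoder will initially treat the patterns in $J^*$ as noise. Call $s\in W$ *clear* if $\sum_{F\in J^*:\,s\in F}\pi_W(F)\le\eta$.

Call $U$ *typical* on $W$ if each nonempty $F\subseteq W$ is the pattern of $k\pi_W(F)+o(k)$ genes. Since $k/\log L\to\infty$, Chernoff's bound shows that whp $U$ is typical on any $L$ prescribed translates of $W$, with a common $o(k)$ term.

**Proposition 1.** *There is a random matrix with at most $(|\mu|+130\epsilon)k\log n$ rows with the following property. For every $U$ typical on $W$ and every clear $s$, the set $S=\{i:U_{i,s}=1\}$ is recovered from the images on $W$ in $O(n\log n)$ operations, with failure probability at most $n^{-\lambda-\Omega(1)}$.*

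### A. Testing and Decoding Scheme

Let $Z$ be a large integer constant, chosen last. Set
$$m=\big\lfloor\min\{\sqrt k,\sqrt{\log\log n}\}\big\rfloor,\qquad w_b=\Big\lceil\frac{\nu_b\mu_b\log Z}{a}\Big\rceil,\qquad R=\Big\lceil\frac{a\log n}{\log Z}\Big\rceil.$$

A *bucket* has $Zm$ labels and, for each $b$, has $\lceil w_bm/\nu_b\rceil$ tests of class $b$. Each label joins $w_b$ tests of class $b$, drawn uniformly with replacement.

A *layer* consists of $\lceil k/m\rceil$ independent buckets. Each gene picks a uniform bucket and label, and joins the tests of that label. We use $R$ independent layers. For large $Z$, they contain at most $(|\mu|+\epsilon)k\log n$ tests.

We add two independent *batches*. Each has $w_0=\lceil\epsilon\log n\rceil$ partitions, and each partition sends every gene to one of $\lceil64k\rceil$ tests uniformly at random. The batches contain at most $129\epsilon k\log n$ tests.

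The following lemma, proved in Appendix B, decodes one bucket.

**Lemma 2.** *Let $Z$ be large enough. Give each label $v$ a pattern $x(v)$, so that for every nonempty $F$, the number of labels with pattern $F$ is within $m/\sqrt Z$ of $m\pi_W(F)$. For a clear $s$, a decoder running in time $2^{O(m)}$ outputs a list of at most $m$ labels. Whp, uniformly in $x$, this list differs from $\{v:s\in x(v)\}$ in at most $4\eta m$ labels.*

Say that a gene *stands out* from a set $\hat S$, in a layer or partition, if one of its tests there is positive at $s$ and contains no other member of $\hat S$. Put $\kappa'=\min\{a,\int c\,d\mu\}$, and choose $\gamma>0$ with $(1-\gamma)\kappa'>\theta+\lambda$. Decoding has three steps.

1. A layer votes for a gene if the gene's label is on its bucket's list. Let $\hat S_0$ be the set of genes with at least $(1-\epsilon)R$ votes.
2. For $j=1,2$, let $\hat S_j$ be the set of genes that stand out from $\hat S_{j-1}$ in at least half the partitions of batch $j$.
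3. Output the genes that stand out from $\hat S_2$ in at least $\gamma R$ layers.

Since $2^{O(m)}=O(\log n)$ and $k\log n=o(n)$, this takes $O(n\log n)$ operations.

### B. Error Analysis

*Step 1.* Call a gene *present* if it is active somewhere in $W$. Whp a given bucket receives $m\pi_W(F)+o(m)$ genes of each nonempty pattern $F$, and only $O(m/Z)$ of these share a label. Lemma 2 then applies. So whp at most $5\eta m$ present genes in the bucket get a vote that disagrees with their status at $s$.

By Markov's inequality, whp all but an $o(1)$ fraction of a layer's buckets behave in this way. Those buckets hold all but $o(k)$ of the present genes. Hence whp the layer is *good*, meaning that it misjudges at most $7\eta k$ present genes.

The layers are independent given $U$. The probability that more than $\epsilon R/2$ are not good is therefore at most $2^Ro(1)^{\epsilon R/2}=n^{-\omega(1)}$. Otherwise, each present gene misclassified by $\hat S_0$ is misjudged in at least $\epsilon R/2$ good layers. There are at most $14\eta k/\epsilon$ such genes.

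The labels of the other genes are independent of the lists. Given the lists, each enters $\hat S_0$ independently, with probability at most
$$2^RZ^{-(1-\epsilon)R}\le (k/n)\,n^{-\Omega(1)}.$$
As $k\to\infty$, at least $\eta k$ of them enter with probability $n^{-\omega(1)}$. Outside these events, $|\hat S_0\triangle S|\le\delta k$.

*Step 2.* Suppose that $|\hat S_{j-1}\triangle S|\le\delta k$. Batch $j$ is independent of $\hat S_{j-1}$. A gene outside $S$ stands out only by sharing a test with $S\setminus\hat S_{j-1}$. It therefore enters $\hat S_j$ with probability at most $2^{w_0}\delta^{w_0/2}\le n^{-\lambda-2}$.

Let $S_j^-$ be the set of genes of $S$ that collide with another member of $S\cup\hat S_{j-1}$ in at least half the partitions. Then $S\setminus\hat S_j\subseteq S_j^-$.

Fix $g=\lceil k/\log k\rceil$ genes of $S$, and place them last, one at a time. If all lie in $S_j^-$, at least $gw_0/4$ of their placements land on occupied tests. Each placement does so with conditional probability at most $1/32$. Hence
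$$\Pr(|S^-_j|\ge g)\le(2e\log k)^g\,2^{gw_0}32^{-gw_0/4}=n^{-\omega(1)}.$$
Applying this for $j=1,2$ gives $S\setminus S_2^-\subseteq\hat S_2\subseteq S$, with $|S_2^-|=o(k)$. Since $\hat S_1\subseteq S$, the set $S_2^-$ coincides with a set determined by $S$ and batch 2 alone. That set is independent of the layers.

*Step 3.* Two given genes share a test in a layer with probability $O(1/k)$. A gene outside $S$ is output only if it shares a test with $S_2^-$ in $\gamma R$ layers. This has probability at most $2^Ro(1)^{\gamma R}=n^{-\omega(1)}$.

A gene in $S$ stands out in a layer unless each of its tests contains another member of $S$. It shares its label with another member with probability at most $(1+o(1))/Z$. Otherwise, its tests are independent of theirs. So it fails to stand out with probability at most
$$\prod_b(1-e^{-\nu_b})^{w_b}+\frac1Z+o(1)\le3Z^{-\kappa'/a}.$$
Some gene of $S$ is therefore missed with probability at most $2k\,6^Rn^{-(1-\gamma)\kappa'}$. For large $Z$, this is $n^{-\lambda-\Omega(1)}$. This proves Proposition 1. ∎

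### C. Choice of the Window

Suppose that, for some $\Delta\ge0$,
$$\int f^W_\nu(J)\,d\mu\ge(1+2\epsilon)a\,(\pi_W(J)-\Delta)\quad\text{for all }J\subseteq\mathcal F. \tag{8}$$
The minimum of (7) is at most zero, so $\pi_W(J^*)\le2\Delta/\epsilon$.

*Theorem 2.* Let $\mu_0$ satisfy (6). By Lemma 1(ii), $\int f_\nu(J)\,d\mu_0\ge\kappa\pi(J)$ for all finite $J$.

Let $\Delta$ be the weight of the patches that meet both $W$ and its complement. Then $\Delta=o(|W|)$ as $W$ grows. Revealing these patches shows that $f_\nu^W(J)\ge f_\nu(J)$, and clearly $\pi(J)\ge\pi_W(J)-\Delta$.

Only finitely many continuous functions of $\nu$ are involved. Scaling and discretizing $\mu_0$ thus gives a finitely supported $\mu$ of mass $(1+O(\epsilon))|\mu_0|$ that satisfies (8) and $\int c\,d\mu>\theta+\lambda$. For every $D$,
$$\frac1{|W|}\sum_{F\in J^*}|F|\,\pi_W(F)\le\frac{2D\Delta}{\epsilon|W|}+\sum_{F\ni0,\ |F|>D}\pi(F).$$
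Choosing $D$ and then $W$ large makes this at most $\eta$, so $W$ has a clear site. Translate that site to each site of $\Omega$ and apply Proposition 1. A union bound over $\Omega$, averaging over the matrix, and letting $\epsilon\to0$ complete the proof.

*Theorem 1.* Here every site of the window must be clear. Let $W$ have side $M$, put $\sigma=\rho^d$, and fix an origin $u\in W$. Assign each box in $W$ to its site nearest to $u$ in $\ell_1$ distance. Let $J_s$ be the set of boxes of $J$ assigned to $s$.

Order the sites by distance from $u$. Every box containing $s$ is assigned to $s$ or to an earlier site. Write $\Xi_s$ for the indicator that $s\in\Xi$. The chain rule gives
$$f_\nu^W(J)\ge\sum_sI\big(N_{J_s};\Xi_s\,\big|\,N_{\mathcal F\setminus J},(N_{J_{s'}})_{s'<s}\big)=\sum_s\varphi_{\pi_W(J_s)}(\nu).$$

If $s$ differs from $u$ in every coordinate, the boxes assigned to $s$ have a prescribed corner there. Their total weight is $\sigma$. By Lemma 1(iii), the term for $s$ is at least $\pi_W(J_s)\varphi_\sigma(\nu)/\sigma$. Averaging over $u$ yields
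$$f^W_\nu(J)\ge\frac{\varphi_\sigma(\nu)}{\sigma}\sum_{F\in J}\pi_W(F)\prod_{j=1}^d\Big(1-\frac{\ell_j(F)}M\Big).$$

Let $\Delta$ be the weight of the boxes with a side longer than $\sqrt M$. By (3), $\Delta\to0$ as $M\to\infty$. Let $\nu$ attain the minimum $\tau$ in Theorem 1. Lemma 1(iii) gives $\tau\varphi_\sigma(\nu)/\sigma\ge\kappa$.

Hence (8) holds for large $M$ when $\mu$ puts mass $(1+3\epsilon)\tau/(1-2\epsilon)$ at $\nu$. Once $2\Delta/\epsilon\le\eta$, every site is clear. Each site of $\Omega$ lies in a translate of $W$ inside $\Omega$, and we conclude as before. ∎

The converses are proved in Appendix C. Corollary 1 and Theorem 3 are proved in Appendix D.

## V. Conclusion

We found exact testing rates for one noiseless design shared by spatially correlated sites. When $kL=n^{o(1)}$, gene bursts deliver their full entropy saving, while Markovian patches deliver only a logarithmic one.

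Several questions remain open. For the Markovian law with $\theta=\lambda=0$, we show that $\tau^\circ\ge\Psi(\rho^{2d})$, with ratio tending to one as $\rho\to0$, but we do not prove equality. We do not treat gene bursts with $\theta+\lambda>0$, or noisy images. Finally, the constants in our decoder are large, and a practical version would be valuable.

## Appendix A: Proof of Lemma 1

(i) Split each $N_F$ into $j$ i.i.d. Poisson pieces. For a set $A$ of pieces, let $g(A)=H(\Xi\mid N_{A^c})$. Adding a piece $p$ to $A$ increases $g$ by $I(N_p;\Xi\mid N_{(A\cup p)^c})$. The pieces are independent, so this increment decreases as $A$ grows. This gives concavity on the grid of spacing $1/j$, and continuity gives the claim.

(ii) By independence, $f_\nu(J)\ge I(N_J;\Xi)\ge\sum_pI(N_p;\Xi)$, where $p$ ranges over the pieces of the patches in $J$. Given that a piece of $F$ is nonzero, the image has the law of $\Xi\cup F$. Hence
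$$I(N_p;\Xi)\ge(1-e^{-\nu\pi(F)/j})D_F.$$
Letting $j\to\infty$ gives the first inequality. Data processing at one site of $F$ gives $D_F\ge-\log(1-e^{-\nu})$, which is the second.

(iii) For a one-site window, $f^W_\nu(\sigma)=\varphi_\sigma(\nu)$. This is concave in $\sigma$ and vanishes at $\sigma=0$. Part (ii), applied to single-site patches, gives $\varphi_1(\nu)\ge c(\nu)$. ∎

## Appendix B: Proof of Lemma 2

We choose a small $\zeta>0$, then $Z$, and then let $m\to\infty$. Implied constants do not depend on $Z$. Put $m_F=\lfloor m\pi_W(F)\rfloor$ and $\mathcal G=\mathcal F\setminus J^*$.

*Decoder.* The *closure* of a label is the intersection of the images of its tests. A *candidate* $\hat x$ gives each pattern $F\in\mathcal G$ to exactly $m_F$ labels, and leaves the other labels empty. It is *admissible* if at most $m/\log Z$ of its nonempty labels have a closure different from their assigned pattern.

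For a test $t$ of class $b$, let $P_t^z(y\mid K)$ be the probability of obtaining the pattern $y$ by adding $\mathrm{Poisson}(\nu_b\pi_W(F)z_F)$ copies of each $F$ to $K$. Let $z^*$ be the indicator of $J^*$, and let $K_t(\hat x)$ be the union of the candidate's patterns in test $t$. The decoder picks an admissible candidate maximizing
$$\mathrm{sc}(\hat x)=\sum_t\log\big(P_t^{z^*}(Y_t\mid K_t(\hat x))+\zeta\big).$$
It lists the labels whose assigned pattern contains $s$. If no candidate is admissible, the list is empty. There are $2^{O(m\log Z)}$ candidates, and every list has at most $m$ labels.

*Closures.* Change $O(m/\sqrt Z)$ values of $x$ to obtain $x^0$, with exactly $m_F$ labels of each pattern $F\in\mathcal F$ and no other nonempty labels. Call a label *old* if it is nonempty under $x$ or $x^0$.

Fix $j$ old labels. Whp they share no test, and at each site the other labels make at most a fraction $1-e^{-2\nu_b}$ of the class-$b$ tests positive. So all $j$ have closures different from their true patterns with probability at most $p^j+o(1)$, where
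$$p=|W|\prod_b(1-e^{-2\nu_b})^{w_b}=Z^{-\Omega(1)}.$$
Apply Markov's inequality to the $j$th moment, with $j$ arbitrarily large. Whp at most a fraction $2p$ of the old labels have a wrong closure.

On this event, the restriction $x^1$ of $x^0$ to $\mathcal G$ is admissible. Also, every admissible candidate *retypes* at most $2m/\log Z$ old labels, that is, gives them a nonempty pattern different from $x^0$. We consider only candidates with this property.

*Two simplifications.* First, one label affects $O(\log Z)$ tests, and each term of the score is bounded. Scores therefore change by only $O_\zeta(m)$ if we replace the images by those of $x^0$, denoted $Y_t^0$, and give the retyped labels fresh independent tests. We make both changes.

Second, suppose that $O(m)$ labels each make $\mathrm{Poisson}(w_b)$ placements in place of $w_b$. Different tests then become independent. The original design is recovered by conditioning on an event of probability $2^{-O(m\log\log Z)}$. Bounds on probabilities and on nonnegative expectations thus transfer at the cost of a factor $2^{O(m\log\log Z)}$.

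*Union bound.* Fix the set $C$ of nonempty labels on which a candidate agrees with $x^1$. There are $2^{O(m)}$ choices. For $F\in\mathcal G$, let $z_F$ be the fraction of the pattern-$F$ labels of $x^1$ that lie outside $C$. Set $z_F=1$ on $J^*$, and write $\|z\|=\sum_{F\in\mathcal G}\pi_W(F)z_F$. Let $K_t(C)$ be the union of the patterns of $C$ in test $t$, and define
$$Q_C=\sum_t\log\frac{P_t^{z^*}(Y_t^0\mid K_t(x^1))+\zeta}{P_t^{z}(Y^0_t\mid K_t(C))+\zeta}.$$

In the Poisson design, the summands are independent and bounded. A summand of class $b$ has mean
$$f^W_{\nu_b}(z)-f^W_{\nu_b}(z^*)+O(\zeta)+o(1).$$
By Lemma 1(i), the extension of (7) to the cube $[0,1]^{\mathcal F}$ is minimized at a vertex, and hence at $z^*$. Therefore
$$\int\big(f^W_\nu(z)-f_\nu^W(z^*)\big)\,d\mu\ge(1+\epsilon)a\|z\|.$$
Hoeffding's inequality now gives
$$Q_C\ge\big((1+\epsilon)\|z\|-O(\zeta)\big)\,m\log Z \tag{9}$$
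except with probability $2^{-\Omega_\zeta(m\log Z)}$. For large $Z$, whp (9) holds for every $C$ in the original design.

Condition on the tests of the old labels. The candidate's labels outside $C$ have independent placements. In the Poisson design, averaging $P_t^{z^*}(y\mid K_t(\hat x))$ over these placements gives $P_t^z(y\mid K_t(C))+o(1)$. Markov's inequality applied to $2^{\mathrm{sc}(\hat x)}$ yields
$$\Pr\big(\mathrm{sc}(\hat x)\ge\mathrm{sc}(x^1)-O_\zeta(m)\big)\le2^{-Q_C+O_\zeta(m\log\log Z)}.$$

Each $C$ belongs to at most $2^{O(m)}Z^{m\|z\|}$ candidates. Given (9), a candidate with $\|z\|\ge\eta$ therefore wins with probability at most
$$2^{-(\epsilon\eta-O(\zeta))m\log Z+O_\zeta(m\log\log Z)}=o(1).$$

So whp the chosen candidate differs from $x^1$ on at most $2\eta m$ labels. Since $s$ is clear, at most $\eta m$ labels of $x^0$ have a pattern in $J^*$ that contains $s$. Finally, $x^0$ and $x$ differ on at most $\eta m$ labels. ∎

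## Appendix C: Converses for Theorems 1 and 2

Fix matrices achieving a rate $\tau$, and let $X_t$ be the set of genes in test $t$.

*Preprocessing.* While some gene $i$ satisfies $\sum_{t:\,i\in X_t}1/|X_t|>T\log^2n/n$, delete it. Each deletion lowers $\sum_t\sum_{j\le|X_t|}1/j$ by more than this threshold. That sum starts at $O(T\log n)$, so only $o(n)$ genes are deleted.

Fixing a favorable realization of the deleted genes gives a decoder for the rest, with no larger error probability. The ratio $k/n$ is unchanged, and we keep the same notation.

Let $\nu_t=k|X_t|/n$, and call test $t$ *light* if $\nu_t\le\log^2n$. After preprocessing, every nonempty test has $\nu_t=\Omega(\log^{-3}n)$, and every gene is in $O(\log^5n)$ light tests.

Put mass $1/(k\log n)$ at each $\nu_t$. Along a subsequence, these measures converge on $[0,\infty]$ to a measure $\mu$ of mass $\tau$. The functions integrated below are continuous and vanish at $0$ and $\infty$.

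*The entropy constraints.* Fix a finite $J$, translated so that $V=\bigcup_{F\in J}F$ lies in $\Omega$. Reveal $G=(N_{i,F})_{i,\,F\notin J}$.

Whp a given gene has no revealed patch meeting $V$. In that case, its pattern on $V$ equals $F\in J$ with probability $(\pi(F)+o(1))k/n$. Hence
$$H(U_V\mid G)\ge(\pi(J)-o(1))\,k\log(n/k).$$
Let $Q$ be the number of ones in $U_V$, and let $\mathcal E$ be the error event. Then
$$H(U_V\mid Y,G)\le1+H(Q)+\mathbb E[Q\mathbf 1_{\mathcal E}]\log(n|V|)=o(k\log n), \tag{10}$$
by Cauchy–Schwarz and $\mathbb EQ^2=O(k^2)$.

Image $t$ is a copy of $\Xi$ with load $\nu_t$, so $H(Y_t\mid G)\le f_{\nu_t}(J)+o(1)$. The error term is uniform in $\nu_t$, because these entropies depend continuously on finitely many weights and are at most $|V|h(e^{-\nu_t})$. Summing over $t$ gives
$$\int f_\nu(J)\,d\mu\ge(1-\theta)\pi(J).$$

For Theorem 1, apply the same argument to patches clipped to $\Omega$, with $J$ consisting of one corner site. Its weight tends to $\sigma=\rho^d$, so $\int\varphi_\sigma\,d\mu\ge(1-\theta)\sigma$.

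*The exactness constraint.* This is trivial if $\theta+\lambda=0$, so assume $\pi(\{0\})>0$. For $s\in\Omega$, call $(i,s)$ *hidden* if:

- the only patch of gene $i$ covering $s$ is one copy of $\{s\}$; and
- every test containing $i$ has another gene active at $s$.

Deleting that copy flips $U_{i,s}$ and changes no image. Therefore
$$\Pr\big(\mathcal E^c,\ (i,s)\text{ hidden}\big)\le\frac kn\Pr\big(\text{the decoder errs at }(i,s)\text{ only}\big).$$
The events on the right are disjoint. So the decoder succeeds in the presence of a hidden pair with probability at most $k/n$. It remains to show that a hidden pair exists whp if $\int c\,d\mu<\theta+\lambda$.

Fix a small $\epsilon>0$. Retain only patches of $\ell_\infty$-diameter less than $D$, where $D$ is large enough that they carry load at least $1-\epsilon$. The retained patches covering different sites of $\Omega\cap D\mathbb Z^d$ are independent. There are $n^{\lambda+o(1)}$ such sites.

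At each of them, a gene has a retained patch with probability $p\ge(1-\epsilon-o(1))k/n$. Generate this event in two steps. First put the gene in a *pool* with probability $p\log^6n$. Then activate each pool gene with probability $\log^{-6}n$.

By Chernoff's bound, whp at all these sites the pool has $(1+o(1))np\log^6n$ genes, and each test has $(1+o(1))|X_t|p\log^6n$ pool genes. Condition on such pools.

Harris's inequality says that increasing events of independent variables are positively correlated. So every light test of a pool gene $i$ contains another active gene with probability at least $2^{-v_i}$, where
$$v_i=-\sum_{t:\,i\in X_t}\log\big(1-e^{-(1-2\epsilon)\nu_t}\big).$$
The average of $v_i/\log n$ over the pool tends to $(1-2\epsilon)^{-1}\int c((1-2\epsilon)\nu)\,d\mu$. For small $\epsilon$, this is less than some $\xi<\theta+\lambda$. By Markov's inequality, a constant fraction of the pool has $v_i\le\xi\log n$.

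The *neighborhood* of a pool gene consists of itself and the pool genes in its light tests. Each neighborhood meets only polylogarithmically many others. At each site, we can thus select $n^{\theta-o(1)}$ genes with $v_i\le\xi\log n$ and disjoint neighborhoods.

This gives $n^{\theta+\lambda-o(1)}$ independent trials. A trial succeeds if the gene's only retained patch at the site is one singleton, and each of its light tests has another active gene. This has probability at least $n^{-\xi-o(1)}$, so whp some trial succeeds.

A discarded patch of the same gene covers the first successful pair with probability at most $k/n$. Also, whp every test that is not light contains two active genes at every site of $\Omega$. So a hidden pair exists whp. This proves $\int c\,d\mu\ge\theta+\lambda$ and completes Theorem 2.

*Reduction to one load.* Put $p=e^{-\nu}$. Then $\varphi_\sigma=v\,h(p/v)$ with $v=p^{1-\sigma}$. The function $v\,h(p/v)$ is jointly concave and nondecreasing in $v$, so $\varphi_\sigma$ is concave in $p$.

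The function $c\ln2=\ln p\,\ln(1-p)$ has second derivative
$$-\frac{\ln(1-p)}{p^2}-\frac{\ln p}{(1-p)^2}-\frac2{p(1-p)}\le0,$$
by the inequality $-\ln x\le(1-x)/x$. So $c$ is also concave in $p$. By Jensen's inequality, one load $\nu$ satisfies both $\tau\varphi_\sigma(\nu)\ge(1-\theta)\sigma$ and $\tau c(\nu)\ge\theta+\lambda$. This completes Theorem 1. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Expanding $h$ gives $\max_\nu\varphi_\sigma(\nu)/\sigma=e^{-1}\log(1/\sigma)+O(1)$. This proves the claim for $\tau^*$. Taking $J=\{\{0\}\}$ in (6) gives $\tau^\circ\ge\Psi(\rho^{2d})$.

For the upper bound, take $\nu=1$ and any box $F$. On each of its $2d$ faces, choose a site $s_j$ and its outer neighbor $s'_j$. Let $\mathcal A=\{j:s_j'\notin\Xi\}$. Adding $F$ does not change $\mathcal A$, so data processing gives
$$D_F\ge\sum_A\Pr(\mathcal A=A)\log\frac{\Pr(\mathcal A=A)}{\Pr(\mathcal A=A,\ F\subseteq\Xi)}.$$

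On the event in the denominator, for each $j\in A$ some box contains $s_j$ but not $s_j'$. This prescribes one face of that box. By (3), the boxes that do this for $r$ given indices have weight at most $\rho^r$. Summing over partitions of $A$ bounds the denominator by $O_d(\rho^{|A|})$.

Since $\mathbb E|\mathcal A|=2d/e$ and $H(\mathcal A)\le2d$, we obtain $D_F\ge(2d/e)\log(1/\rho)-O_d(1)$. Lemma 1(ii) and Theorem 2 finish the proof. ∎

*Theorem 3, converse.* Omit the preprocessing in Appendix C. Image $t$ is still a copy of $\Xi$, now with load $\nu_t=\sum_{I\cap X_t\ne\emptyset}\omega_{|I|}$. Reveal all seeds whose patches lie outside $J$.

For $2\le i\le n$, let $A_i$ count the unrevealed seeds whose interval starts at $i$. By (4), $\sum_\ell\omega_\ell\sim\beta k/n$. So the $A_i$ are independent Poisson variables with total entropy $(\beta\pi(J)+o(1))k\log n$.

Since $k^2/n\to0$, whp the seeds meeting $V$ have disjoint, non-adjacent gene intervals. In that case, $U_V$ and the revealed seeds determine $(A_i)$. The bound (10) therefore applies to $(A_i)$, with $Q=\sum_iA_i$. This gives the entropy constraints with an extra factor $\beta$, including the one at the corner.

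*Theorem 3, achievability.* As in [1], group the genes into consecutive blocks, here of length $\lceil\log n\rceil$. Call a block active wherever one of its genes is.

By (4), $\sum_{\ell\ge g}\omega_\ell=O((k/n)(1-\beta)^g)$. Consider the seeds that meet a decoding window. Since $kL=n^{o(1)}$, whp none is longer than a block, and no block meets two of them.

In each window, the number of seeds with pattern $F$ is Poisson with mean $\beta k\pi_W(F)+o(k)$. The number that cross a block boundary is Poisson with mean $o(k)$. So whp the block array is typical in every window, with $\beta k$ in place of $k$.

Proposition 1 requires only typicality. It therefore finds the active blocks at every site, using a fraction $\beta+o(1)$ of the tests needed for independent genes.

Finally, add $w=\lceil\log(kL\log n)\rceil$ random partitions of the genes, each into $\lceil64k\rceil$ tests. These are $o(k\log n)$ tests in total. Declare a gene in an active block active if all its added tests are positive.

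Chernoff's bound and the exponential tail of $\omega_\ell$ show that whp each site has at most $2k$ active genes. Each of the $O(kL\log n)$ inactive gene–site pairs in active blocks is then accepted with probability at most $32^{-w}$. A union bound completes the proof. ∎
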